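\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{domaincore}[theorem]{Domain}
\newenvironment{domain}{\begin{domaincore}\rm}{$\Box$ \end{domaincore}}
\newenvironment{pf}{\noindent\textbf{Proof\/}.}{$\Box$ \vspace{1mm}}

\newcommand{\init}{\mathsf{init}}
\newcommand{\goal}{\mathsf{goal}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\diff}{\mathsf{diff}}
\newcommand{\irr}{\mathsf{irr}}
\newcommand{\kind}{\mathsf{kind}}
\newcommand{\net}{\mathsf{net}}
\newcommand{\restrict}{\upharpoonright}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Gr}{\mathcal{G}}
\newcommand{\C}{\mathcal{C}}

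\begin{document}

\title{Short Plans for Nested Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\begin{quote}
We study fixed planning domains whose quantifier-free action schemas act on
typed objects carrying finite-valued attributes and pointers to other objects.
Such a domain is \emph{nested} if every type has at most one pointer and no
type leads back to itself along pointers, as in \emph{Gripper} and
\emph{Logistics}. We prove that in a nested domain, any execution has only
polynomially many steps that cannot be undone. It follows that every solvable
instance has a plan of polynomial length, whatever its goal and its dead ends;
the polynomial depends on the domain. Every other arrangement of types and
pointers admits a domain that needs exponentially long plans. We obtain a
trichotomy: for each arrangement, plan existence in the hardest domain is in P,
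NP-complete, or PSPACE-complete.
\end{quote}
\end{abstract}

\section{Introduction}

Some planning domains force plans of exponential length. \emph{Towers of Hanoi}
is the standard example, and macros are the standard way of coping with
it~\cite{otf,jonsson09}. In many benchmark domains this never happens: plans
are short, and plan existence is in NP even when dead ends make it
hard~\cite{helmert03,helmert06}. These bounds were proved for one family of
domains at a time, by arguments that use the meaning of the actions.

In this paper, we give a criterion for short plans that does not look at the
actions at all. It looks only at the \emph{signature} of the domain, which
lists the types of objects and says which types can point to which. Among such
criteria, ours is exact.

\paragraph{\bf Our theorem.}
In \emph{Logistics}, a package is in a vehicle or at a location, a vehicle is
at a location, and a location is in a city. Each object has at most one
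pointer, and pointers lead from one type to another without cycles. We call a
signature with these two properties \emph{nested}. A domain over the signature
may give the objects any finite-valued attributes, and may have any finite set
of action schemas without quantifiers or conditional effects. A schema can, for
instance, exchange the vehicles of two locations together with their contents,
or use up a resource for good.

We prove that for each fixed nested domain there is a polynomial $p$ such that
\emph{every} execution on $n$ objects has at most $p(n)$ steps that no plan can
undo. Between two such steps, an execution can be shortened to linear length.
Hence every solvable instance has a plan of polynomial length
(Theorem~\ref{thm:main}). Nothing is assumed about the initial state, the
conjunctive goal, or the dead ends.

Conversely, every signature that is not nested admits a domain whose shortest
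plans are exponentially long. This leads to a classification of all signatures
(Theorem~\ref{thm:trichotomy}). Without pointers, plan existence is in P for
every domain. For a nested signature with a pointer, it is in NP for every
domain and NP-complete for some. For any other signature, it is
PSPACE-complete for some domain.

The upper bound cannot be obtained by counting states up to symmetry. Already
with packages at locations there are as many such states as integer partitions,
which is superpolynomial. Our proof first supplies each object with infinitely
many extra copies of whatever it holds in large quantity at some time. In this
enlarged execution, an averaging argument shows that a stretch can be undone
whenever it preserves a fixed list of counts. We then take the extra objects
away, one level of nesting at a time, letting real objects do their work.

\paragraph{\bf Towards a complexity theory of domains.}
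Chen and Gim\'enez~\cite{otf} called for explanations of the behaviour of
benchmark domains that are uniform and independent of the domain. They defined
a tractable class by means of macros and proved, by a separate analysis of each
domain, that it contains \emph{Blocksworld-arm} and \emph{Towers of Hanoi}, in
addition to \emph{Gripper} and \emph{Logistics}~\cite{act-local}. Our criterion
is checked by reading the declarations of a domain. It shows that the
exponentially long plans which their macros compress require a signature that
is not nested. In particular, no nested domain can encode \emph{Towers of
Hanoi} with polynomially many objects and polynomially many disc moves per
action.

We want to be clear about the scope. The classification concerns the worst
domain over a signature, so a particular domain, such as
\emph{Blocksworld-arm}, can have short plans without being nested. Domains
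whose instances contain an arbitrary road map are not nested. Finally, our
proof uses a well-quasi-ordering and gives no explicit bound on the degree of
$p$.

\paragraph{\bf Previous work.}
The classical complexity analyses restrict the ground
actions~\cite{bylander94,bn95} or the causal graph~\cite{cg10}. A fixed domain
can be PSPACE-complete~\cite{ens95}. Haslum and Corr\^ea~\cite{hc24} show that
this persists under strong syntactic restrictions, and note that the ground
between coarse restrictions and the study of single domains is mostly
unexplored. One of the few positive results that they cite concerns
delete-free domains with predicates of arity at most one~\cite{lauer21}. We
know of no earlier polynomial bound on plan length for all nested domains, even
with just two types and one pointer.

Our tools have precedents in the theory of Petri nets. The use of Higman's
lemma~\cite{higman52} on systems of bounded depth is
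standard~\cite{fs01,meyer08,bs26}. There it decides coverability, which
corresponds to goals of bounded size, whereas our goals may prescribe the whole
state. Lemma~\ref{lem:improve} applies this technique to the notion of
improvement from~\cite{act-local}, in the manner of a Graver
basis~\cite{graver75}; we regard it, and its consequence for width in
Section~\ref{sec:width}, as routine. Treating large counters as infinite and
then removing the assumption goes back to~\cite{rackoff78,kosaraju82}, and was
applied to mutual reachability by Leroux~\cite{leroux13}. Summing over
permutations of data values is used in~\cite{hlt17,kl24,kl25}. The closest work
is that of Kami\'nski and Lasota, who decide mutual reachability in Petri nets
with unordered data~\cite{kl24} and study reachability under
symmetry~\cite{kl25}. In those papers the rules are part of the input and may
create tokens. Here the rules are fixed and the objects persist, but containers
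can be nested to any fixed depth and can move with their contents. The new
result is the polynomial bound on irreversible steps.

\section{Preliminaries}

We use the formalism of~\cite{otf}. An instance is a tuple
$\Pi=(V,\init,\goal,A)$, where $V$ is a set of variables with finitely many
values each, $\init$ is a state, $\goal$ is a partial state, and each action in
$A$ is a pair $\langle\pre;\post\rangle$ of partial states. We only consider
plans in which each action is applicable when its turn comes. A plan solves
$\Pi$ if it leads from $\init$ to a state that agrees with $\goal$.

\begin{definition}
A \emph{signature} is a finite set of types, each with a finite set of
\emph{pointers}. Each pointer has a non-empty set of types as its \emph{range}.
The \emph{type graph} has an edge from $\tau$ to $\tau'$ when $\tau'$ is in the
range of a pointer of $\tau$. A signature is \emph{nested} if every type has at
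most one pointer and the type graph has no directed cycle; a loop counts as a
cycle.
\end{definition}

Every set of objects contains a special object $\top$, the \emph{root}, which
has a type of its own and no pointer. It holds the global variables and serves
as the null value.

\begin{definition}
A \emph{domain} over a signature gives each type, including that of $\top$,
finitely many \emph{attributes} with finitely many values each, and has a
finite set of \emph{schemas}.

Over a set $O$ of typed objects, the variables are the pairs $(x,\alpha)$ where
$x\in O$ and $\alpha$ is an attribute or pointer of the type of $x$. The value
of a pointer is $\top$ or an object whose type is in its range. A schema is an
action over a fixed finite set of typed objects. The actions over $O$ are the
images of the schemas under type-preserving injections into $O$; the objects in
the image are the \emph{parameters} of the action.\footnote{To let parameters
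coincide, include one schema for each pattern of equalities. Static facts are
variables that no schema changes.}

An instance of the domain is given by a finite set $O$, any initial state, and
any partial state as goal. We write $n=|O|$. A domain is \emph{nested} if its
signature is.
\end{definition}

We write $s\to t$ if some plan leads from $s$ to $t$, and $s\leftrightarrow t$
if in addition $t\to s$. The set of variables on which $s$ and $t$ differ is
$\diff(s,t)$. A \emph{step} is the application of one action. A step from $s$
to $s'$ is \emph{reversible} if $s'\to s$, and \emph{irreversible} otherwise.

From here to the end of Section~\ref{sec:bound} we fix a nested domain, on
which all constants may depend. We give $\top$ level $0$ and give the other
types levels in $\{1,\dots,h\}$, so that pointers lead to strictly smaller
levels. The \emph{parent} of an object other than $\top$ is the value of its
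pointer, or $\top$ if it has none. Its type and attribute values form its
\emph{label}. A state is thus a labelled tree of height at most $h$ with root
$\top$. In proofs we also use states with countably many objects; plans are
always finite.

An \emph{embedding} of one labelled rooted tree into another is an injection
that preserves the root, labels and parents. A set of objects is \emph{closed}
in a state if it contains $\top$ and the parents of its other members. We write
$s\restrict U$ for the state induced on a closed set $U$. An action reads and
writes only variables of its parameters, and sets pointers only to its
parameters. Induction on the length of a plan therefore gives the following.

\begin{lemma}\label{lem:frame}
Let $P$ be a plan from $s$ to $s'$.
\begin{itemize}
\item[(a)] If $U$ is closed in $s$ and contains the parameters of $P$, then $U$
is closed in $s'$ and $P$ leads from $s\restrict U$ to $s'\restrict U$.
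\item[(b)] If $e$ embeds $s$ into $t$, then $e(P)$ leads from $t$ to the state
that equals $e(s')$ on the image of $e$ and equals $t$ elsewhere. In
particular, the image of a reversible step under an embedding is reversible.
\end{itemize}
\end{lemma}

\section{Plan Length Bound}\label{sec:bound}

In this section, we prove the main theorem. We begin with the reversible parts
of a plan, and spend the rest of the section counting irreversible steps.

\paragraph{Short improvements.}
The next lemma corrects one variable without disturbing those that are already
correct. The constant $k$ keeps its meaning throughout the paper.

\begin{lemma}\label{lem:improve}
There is a constant $k\ge1$ with the following property. Suppose that $s\to t$
and $v\in\diff(s,t)$. Then there are a set $U$ of at most $k$ objects, closed
in $s$, and a plan of length at most $k$ with parameters in $U$, which leads
from $s$ to a state $s'$ such that:
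\begin{itemize}
\item[(i)] $s'(v)=t(v)$;
\item[(ii)] $\diff(s,s')\subseteq\diff(s,t)$;
\item[(iii)] the value in $s'$ of any pointer in $\diff(s,s')$ is the value in
$t$ of some pointer in $\diff(s,t)$;
\item[(iv)] if $t\to s$, then $s'\to s$.
\end{itemize}
\end{lemma}

\begin{pf}
A \emph{marked state} is a finite state together with a set of \emph{protected}
variables, a set of \emph{target} objects, a variable $v$, and a value $c$ for
$v$. The marks can be recorded in the labels, using finitely many labels.
Finite trees of bounded height over a finite set of labels are
well-quasi-ordered by embedding. This follows by induction on the height from
Higman's lemma~\cite{higman52}, which says that finite sequences over a
well-quasi-order are well-quasi-ordered by domination of a subsequence. So
every class of marked states has a finite \emph{basis}: a finite subclass such
that each member of the class embeds some member of the subclass.

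Call a marked state \emph{good} if some plan ends with $v$ equal to $c$, with
every protected variable at its original value, and with every pointer at its
original value or at a target. Call it \emph{very good} if there is such a plan
from whose final state the original state is reachable. Choose a basis for each
of the two classes and a witnessing plan for each basis element. Let $k$ bound
the sizes of these states and the lengths of these plans.

Given $s$, $t$ and $v$, restrict $s$ to a finite closed set containing the
parameters of a plan from $s$ to $t$ and, if $t\to s$, those of a plan from $t$
to $s$. Protect the variables outside $\diff(s,t)$, take as targets the values
in $t$ of the pointers in $\diff(s,t)$, and put $c=t(v)$. By
Lemma~\ref{lem:frame}(a) this marked state is good, and it is very good if
$t\to s$. Some element of the corresponding basis embeds into it. Let $U$ be
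the image. By Lemma~\ref{lem:frame}(b), the image of the witnessing plan has
the stated properties.
\end{pf}

\begin{corollary}\label{cor:diameter}
If $s\leftrightarrow t$, then some plan of length at most $k\,|\diff(s,t)|$
leads from $s$ to $t$.
\end{corollary}

\begin{pf}
The state $s'$ of Lemma~\ref{lem:improve} satisfies $s'\leftrightarrow t$ and
$\diff(s',t)\subsetneq\diff(s,t)$. Repeat.
\end{pf}

\paragraph{Tails.}
A \emph{run} is a sequence $\sigma=(s_i)_{i\in I}$ of states on a finite set
$O$, indexed by a finite interval $I$, together with an action leading from
each state to the next. The letter $J$ always denotes a subinterval of $I$. The
steps \emph{in} $J$ are those with both ends in $J$.

\begin{definition}
A \emph{site} is a pair $(x,\kappa)$, where $x\in O$ and $\kappa$ is the
isomorphism type of a countable labelled tree that can occur below $x$. The
\emph{tail} at this site consists of countably infinitely many copies of
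$\kappa$, made of new objects, whose roots have parent $x$. For a finite set
$\T$ of sites, $s+\T$ is the state $s$ with the tails at these sites added. The
actions of $\sigma$ also lead through the states $s_i+\T$. We write
$\irr(J,\T)$ for the number of steps in $J$ that are irreversible in this
enlarged run $\sigma+\T$.
\end{definition}

Our aim is to bound $\irr(I,\emptyset)$. We write $\T[Z]$ for the set of sites
$(x,\kappa)\in\T$ with $x\in Z$. We say that $\T$ \emph{dominates} $\T'$ if for
each $(x,\kappa')\in\T'$ there is $(x,\kappa)\in\T$ such that $\kappa'$ embeds
into $\kappa$. In this case $s+\T'$ embeds into $s+\T$ by a map fixing $O$, so
a step that is reversible in $\sigma+\T'$ is reversible in $\sigma+\T$.

For $N\ge1$, an \emph{$N$-kind} is the isomorphism type of a countable labelled
tree, with levels increasing away from the root, in which the following holds
at every node: each isomorphism type of subtree occurs among the children
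either fewer than $N$ times or infinitely often. By downward induction on the
level of the root, the number $K(N)$ of $N$-kinds is finite.

\begin{definition}
Given $N$ and $J$, we define a set $L^N_J(x)$ and trees $\kind^N_{J,i}(x)$, for
$x\in O$ and $i\in J$, by downward induction on the level of $x$.
\begin{itemize}
\item $L^N_J(x)$ is the set of all $\kappa$ such that, for some $i\in J$, at
least $N$ children $y$ of $x$ in $s_i$ have $\kind^N_{J,i}(y)=\kappa$.
\item $\kind^N_{J,i}(x)$ has at its root the label of $x$ in $s_i$. Below the
root it has $\kind^N_{J,i}(y)$ for each child $y$ of $x$ in $s_i$, and
infinitely many copies of each member of $L^N_J(x)$.
\end{itemize}
We put $\T^N_J=\{(x,\kappa):x\in O,\ \kappa\in L^N_J(x)\}$.
\end{definition}

Thus $\kind^N_{J,i}(x)$ is an $N$-kind, and it is the type of the subtree at
$x$ in $s_i+\T^N_J$. Note that $x$ keeps its tails at all times, even if it has
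the corresponding children only once.

\begin{lemma}\label{lem:dominate}
If $N'\ge N\cdot K(N)$, then $\T^N_I$ dominates $\T^{N'}_J$ for every $J$.
\end{lemma}

\begin{pf}
We show by downward induction on the level of $x$ that each member of
$L^{N'}_J(x)$ embeds into a member of $L^N_I(x)$, and that
$\kind^{N'}_{J,i}(x)$ embeds into $\kind^N_{I,i}(x)$ for $i\in J$. Let
$\kappa'\in L^{N'}_J(x)$ be witnessed by $N'$ children at time $i$. At least
$N$ of them have the same value $\kappa$ of $\kind^N_{I,i}$. Then
$\kappa\in L^N_I(x)$, and $\kappa'$ embeds into $\kappa$ by the induction
hypothesis. For the second claim, send each child in $O$ to itself, and send
the copies of members of $L^{N'}_J(x)$ to distinct copies of members of
$L^N_I(x)$.
\end{pf}

\paragraph{Averaging.}
We need one fact about group actions. A \emph{vector} on a set $\Lambda$ is a
finitely supported function on $\Lambda$, and a group acting on $\Lambda$
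\emph{translates} vectors. We say that a group $G$ acting on $\Lambda$
\emph{has boxes} if it has finitely many orbits and, for each $r\ge1$, there is
a finite set $B\subseteq\Lambda$ such that:
\begin{itemize}
\item every set of at most $r$ points is mapped into $B$ by some element of $G$;
\item the finite group $G_B$ of permutations of $B$ induced by elements of $G$
is transitive on $B\cap\pi$, for every $G$-orbit $\pi$.
\end{itemize}

\begin{lemma}\label{lem:average}
Let $\Gamma$ act on $\Lambda$, and suppose that a subgroup $G\le\Gamma$ has
boxes. Let $u$ be an integer vector whose sum over each $\Gamma$-orbit is zero.
Then there are $g_1,\dots,g_m\in\Gamma$, with $g_1$ the identity, such that
$g_1u+\dots+g_mu=0$.
\end{lemma}

\begin{pf}
For a vector $w$, let $\bar w$ be the row of its sums over the $G$-orbits.
Suppose that $w$ is supported in a box $B$. The mean $w^*$ of its
$G_B$-translates has the value $\bar w(\pi)/|B\cap\pi|$ throughout $B\cap\pi$.
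Every vector has a $G$-translate supported in a box. Hence, if $\bar w=0$, then
some non-empty sum of $G$-translates of $w$ is zero.

The rows $\overline{gu}$, for $g\in\Gamma$, have bounded integer entries. Their
convex hull $\Delta$ is therefore a polytope with integer vertices. Fix a box
$B$ for some $r$ at least the size of the support of $u$; it meets every
$G$-orbit. For $\varphi\in\Gamma$, define a stochastic matrix, indexed by the
$G$-orbits, by
\[
M_\varphi(\pi,\pi')=\frac{|\{b\in B\cap\pi:\varphi b\in\pi'\}|}{|B\cap\pi|}.
\]
We claim that $\Delta M_\varphi\subseteq\Delta$. Let $w$ be a
$\Gamma$-translate of $u$. Translating by an element of $G$ does not change
$\bar w$, so we may assume that $w$ is supported in $B$. Then $\varphi w^*$ is
a convex combination of $\Gamma$-translates of $u$, and
$\overline{\varphi w^*}=\bar wM_\varphi$. This proves the claim.

Let $M$ be the mean of finitely many matrices $M_\varphi$, chosen so that
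$M(\pi,\pi')>0$ whenever $\pi$ and $\pi'$ lie in the same $\Gamma$-orbit. Then
$M$ is block diagonal, with one positive stochastic block for each
$\Gamma$-orbit. The powers of each block converge to a matrix with equal rows.
As $\bar u$ has sum zero on each block, $\bar uM^j$ tends to $0$. All these
rows lie in $\Delta$, so $0\in\Delta$.

Thus $0$ is a rational convex combination of rows $\overline{gu}$. Clearing
denominators gives a non-empty sum $w$ of $\Gamma$-translates of $u$ with
$\bar w=0$. By the first paragraph, some non-empty sum of $\Gamma$-translates
of $u$ is zero. Translate this sum so that one of its terms is $u$.
\end{pf}

\paragraph{Runs with all tails.}
We now treat the fully enlarged run.

\begin{lemma}\label{lem:base}
For each $N$ there is a constant $d$ such that every run on $n$ objects
satisfies $\irr(I,\T^N_I)\le(n+1)^d$.
\end{lemma}

\begin{pf}
Write $S_i=s_i+\T^N_I$, and let $\Omega$ be the common object set of these
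states. The \emph{kind} of an object in a state is the isomorphism type of its
subtree. Its \emph{address} is the sequence of kinds on the path from the root
down to it. All kinds in the $S_i$ are $N$-kinds, so the number of possible
addresses is bounded by a constant $d$. The \emph{census} of $S_i$ gives, for
each address, the number of objects of $O$ that have it. There are at most
$(n+1)^d$ censuses. We prove:
\begin{quote}
if $i<j$ and $S_i$, $S_j$ have the same census, then $S_j\to S_i$.
\end{quote}
It follows that no two irreversible steps start at states with the same census,
which gives the lemma.

\smallskip\noindent\emph{Tops.}
Put $S=S_i$ and $S'=S_j$. Since $\top\in O$, the two roots have the same kind,
so $S$ and $S'$ are isomorphic. Let $\mathrm{Sym}$ be the group of
type-preserving permutations of $\Omega$. We have $gS\to gS'$ for every
$g\in\mathrm{Sym}$.

For a state $X$ on $\Omega$, its \emph{$\ell$-top} $X^\ell$ records the parent
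and the kind of each object of level at most $\ell$. The kind of an object
determines how many children of each kind it has. Consequently:
\begin{quote}
(E) if $X^\ell=gS^\ell$, then $X=g'S$ for some $g'\in\mathrm{Sym}$ that agrees
with $g$ on all objects of level at most $\ell$.
\end{quote}
Let $\Gr_\ell$ be the directed multigraph that has, for each
$g\in\mathrm{Sym}$, an edge from $gS^\ell$ to $g(S')^\ell$. The group
$\mathrm{Sym}$ acts transitively on the edges. So if $\Gr_\ell$ has a non-empty
closed walk, then every edge lies on one.

We show by induction that every $\Gr_\ell$ with $\ell\le h$ has a non-empty
closed walk. For $\ell=0$ this holds because $S^0=(S')^0$. The case $\ell=h$
gives $S'\to S$, because an $h$-top determines the state and each edge of
$\Gr_h$ is realized by a plan.

Assume the claim for some $\ell<h$. The connected component $\C$ of $S^\ell$ in
$\Gr_\ell$ is then strongly connected. Let $\Gamma\le\mathrm{Sym}$ be its
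stabilizer. The edges of $\C$ are exactly those given by elements of $\Gamma$.
The group $\Gamma$ contains the automorphism group $G$ of $S$. It also contains
any $\varphi$ with $\varphi S=S'$, since $(S')^\ell$ lies in $\C$.

\smallskip\noindent\emph{Weights.}
Let $\Lambda$ be the set of pairs $(z,\kappa)$, where $z\in\Omega$ has level at
most $\ell$ and $\kappa$ is an $N$-kind whose root has level $\ell+1$. Our
groups act on the first coordinate. In any state under consideration, an object
of level $\ell+1$ \emph{occupies} the pair formed by its parent and its kind.
If only finitely many objects occupy different pairs in $X$ and $X'$, let
$\net(X,X')$ be the vector on $\Lambda$ that counts arrivals minus departures.
This quantity is additive along sequences of states. Objects outside $O$ have
the same parent and kind in $S$ and $S'$, so $\delta=\net(S,S')$ is defined.
Give the edge indexed by $g$ the \emph{weight} $g\delta$. The weight of a walk
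is the sum of the weights of its edges.

The sum of $\delta$ over each $\Gamma$-orbit $Z\times\{\kappa\}$ is zero.
Indeed, two objects are in the same $G$-orbit exactly when they have the same
address in $S$. So $Z$ consists of the objects whose address in $S$ lies in
some set $Q$. As $\varphi Z=Z$, it also consists of the objects whose address
in $S'$ lies in $Q$. The sum in question is thus the change, from $S$ to $S'$,
in the number of objects of $O$ whose address is a member of $Q$ followed by
$\kappa$. This is zero because the censuses agree. Hence the weight of every
walk in $\C$ has sum zero over each $\Gamma$-orbit.

Next, $G$ has boxes on $\Lambda$. It has finitely many orbits, since there are
finitely many addresses. Given $r$, choose a finite subtree of $S$ from the
root down: below each chosen object, choose $r$ children of each kind, or all
of them if there are fewer. Any $r$ objects can be moved into this subtree by
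an automorphism of $S$. A permutation of the subtree that preserves parents and
kinds extends to an automorphism of $S$, and such permutations are transitive
on the chosen objects of each address. The pairs $(z,\kappa)\in\Lambda$ with
$z$ chosen therefore form a box.

\smallskip\noindent\emph{A closed walk of weight zero.}
As before, a bar denotes the row of sums over $G$-orbits. Let $R$ be the set of
rows $\bar w$, where $w$ is a finite sum of weights of closed walks in $\C$.
Translates of closed walks by $\Gamma$ are closed walks in $\C$. By
Lemma~\ref{lem:average}, $R$ is therefore closed under negation. It is thus a
subgroup of a free abelian group of finite rank, and so is finitely generated
as a monoid. Let $C_1,\dots,C_m$ be closed walks whose rows generate it.

Take a non-empty closed walk at $S^\ell$ that meets all of $C_1,\dots,C_m$. Its
row lies in $R$, so we can make the row zero by inserting copies of these
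walks. Now $G$ fixes $S^\ell$. By Lemma~\ref{lem:average} with $G$ in the role
of $\Gamma$, a concatenation of $G$-translates of the resulting walk is a
non-empty closed walk $C$ at $S^\ell$ of weight zero.

\smallskip\noindent\emph{Lifting.}
We follow $C$ with full states, starting from $X_0=S$. Suppose that the next
edge of $C$ is indexed by $g$, and that $X_a^\ell=gS^\ell$. Choose $g'$ by (E)
with $X_a=g'S$, and put $X_{a+1}=g'S'$. Then $X_{a+1}^\ell=g(S')^\ell$ and
$\net(X_a,X_{a+1})=g\delta$. Moreover, $\Gr_{\ell+1}$ has an edge from
$X_a^{\ell+1}$ to $X_{a+1}^{\ell+1}$.

The last state $X$ satisfies $X^\ell=S^\ell$ and $\net(S,X)=0$. Hence
$X^{\ell+1}=\psi S^{\ell+1}$ for some $\psi\in\mathrm{Sym}$ that moves only
finitely many objects, all of level $\ell+1$. We have found a non-empty walk in
$\Gr_{\ell+1}$ from $S^{\ell+1}$ to $\psi S^{\ell+1}$. As $\psi$ has finite
order, the translates of this walk by the powers of $\psi$ form a closed walk.
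This completes the induction.
\end{pf}

\paragraph{Removing tails.}
A tail can be dropped if enough real objects are available to take its place.

\begin{definition}
A \emph{supply} for a site $(x,\kappa)$, relative to a set $\T$ of sites, is a
partial state that specifies the labels and parents of $2k$ disjoint finite
trees $Y_1,\dots,Y_{2k}$ of objects of $O$. The root of each $Y_a$ must have
parent $x$, and $\kappa$ must embed into the tree obtained from $Y_a$ by adding
the tails of $\T[Y_a]$.
\end{definition}

Only the sites of $\T$ at levels greater than that of $x$ matter here, and a
supply remains a supply when $\T$ grows.

\begin{lemma}\label{lem:supply}
Let $s$ and $t$ be states on $O$ that both satisfy a supply $E$ for
$(x,\kappa)$ relative to $\T$. Put $\T^+=\T\cup\{(x,\kappa)\}$. If
$s+\T^+\leftrightarrow t+\T^+$, then $s+\T\leftrightarrow t+\T$.
\end{lemma}

\begin{pf}
We may assume that $(x,\kappa)\notin\T$. By symmetry it suffices to show
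$s+\T\to t+\T$, which we do by induction on $|\diff(s,t)|$. If $s\ne t$, apply
Lemma~\ref{lem:improve} to $s+\T^+$ and $t+\T^+$, obtaining a set $U$ and a
plan $P$. By (ii), the variables of the tails end with their original values.
By (iii), no object of $O$ ends with a parent in a tail. So $P$ leads to
$s'+\T^+$ for a state $s'$ on $O$. By (i), (ii) and (iv), the state $s'$
satisfies $E$, differs from $t$ in fewer variables than $s$ does, and has
$s'+\T^+\leftrightarrow t+\T^+$.

The set $U$ meets at most $k$ copies of $\kappa$ in the tail at $(x,\kappa)$,
and it contains the roots of at most $k$ of the trees $Y_a$. To each copy that
$U$ meets, assign a different $Y_a$ whose root is not in $U$. Since $U$ is
closed, it avoids the entire subtree below that root. Map the part of $U$ in
each copy into the assigned $Y_a$ and its tails, and fix the rest of $U$. This
embeds $(s+\T^+)\restrict U$ into $s+\T$.

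By Lemma~\ref{lem:frame}, the image of $P$ can be executed at $s+\T$. It
restores the objects that stand in for the tail, because $P$ restores the tail,
and it changes the other objects as $P$ does. So it leads to $s'+\T$. The
induction hypothesis gives $s'+\T\to t+\T$.
\end{pf}

The trees in a supply may need tails of their own, and the supplies for those
may be present only at other times. The next lemma arranges them in nested time
intervals. It removes the tails at a bounded number of objects for a polynomial
price.

\begin{lemma}\label{lem:remove}
For all $N\ge2k$ and $b\ge0$ there is a constant $c$ with the following
property. Consider a run on $n$ objects, a set $Z$ of at most $b$ of them, a
finite set $\B$ of sites, and an integer $q\ge0$. If
$\irr(J,\B\cup\T^N_J[Z])\le q$ for every $J$, then
$\irr(I,\B)\le((q+1)(n+1))^c$.
\end{lemma}

\begin{pf}
In this proof, \emph{bounded} means bounded in terms of $N$, $b$ and the
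domain. A \emph{certificate} for $J$ is a set $\Sc$ of sites whose trees are
$N$-kinds, together with a supply for each of them relative to $\Sc$, such that
each of these supplies is satisfied at some time in $J$. Its size is the number
of its sites plus the number of objects in its supplies. Certificates for $J$
can be merged by taking the union and keeping one supply for each site.

Every $(x,\kappa)\in\T^N_J$ belongs to a certificate for $J$ of bounded size.
We prove this by downward induction on the level of $x$. At some time $i\in J$,
the object $x$ has $2k$ children $y$ with $\kind^N_{J,i}(y)=\kappa$. Grow a
tree $Y$ from each such $y$ as follows: whenever $z\in Y$, include each child
$z'$ of $z$ in $s_i$ with $\kind^N_{J,i}(z')\notin L^N_J(z)$. There are fewer
than $N\cdot K(N)$ such children, so $Y$ has bounded size. Adding the tails of
$\T^N_J[Y]$ to $Y$ gives a tree of type $\kappa$, since each omitted child has
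a kind of which a tail provides infinitely many copies. The sites of
$\T^N_J[Y]$ are bounded in number and have larger level than $x$. Merge their
certificates, and add $(x,\kappa)$ with the supply formed by the $2k$ trees $Y$.

Now put
\[
W(J)=\bigcup_{J'\subseteq J}\T^N_{J'}[Z].
\]
This set grows with $J$ and has at most $\omega=b\cdot K(N)$ elements. It is
contained in a certificate for $J$ of size at most $e$, for a bounded $e$. The
number of possible certificates of size at most $e$ is at most $(n+1)^{e'}$,
for a bounded $e'$. Let $M=(2e+1)(n+1)^{e'}$.

Let $f(m)$ be the maximum of $\irr(J,\B)$ over all $J$ with $|W(J)|\le m$,
taken to be $0$ if there is no such $J$; in particular $f(-1)=0$. We claim that
for $m\ge0$,
\[
f(m)<(q+1)\,M\,(f(m-1)+1).
\]
This gives $\irr(I,\B)=f(\omega)<((q+1)M)^{\omega+1}$, and hence the lemma.

Suppose that the claim fails for an interval $J$ with $|W(J)|\le m$. Cut $J$
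into $(q+1)M$ consecutive \emph{blocks}, sharing only endpoints, each of which
has more than $f(m-1)$ steps that are irreversible in $\sigma+\B$. Each block
$J'$ has $|W(J')|\ge m$, and so $W(J')=W(J)$. Divide the blocks into $q+1$
groups of $M$ consecutive blocks. By hypothesis $\irr(J,\B\cup W(J))\le q$, so
in some group all steps are reversible in $\sigma+(\B\cup W(J))$.

Each block of this group has a certificate of size at most $e$ containing
$W(J)$. By the choice of $M$, some $2e+1$ blocks $J_1,\dots,J_{2e+1}$, listed
in order of time, have the same certificate. List its sites as
$\xi_1,\dots,\xi_r$ in order of non-decreasing level, where $r\le e$, and let
$E_1,\dots,E_r$ be their supplies. For each $a\le r$, choose times
$i_a\in J_a$ and $j_a\in J_{2e+2-a}$ at which $E_a$ is satisfied. The intervals
$[i_a,j_a]$ decrease with $a$, and all contain $J_{e+1}$.

Put $\B_a=\B\cup\{\xi_{a+1},\dots,\xi_r\}$. All steps of the group are
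reversible in $\sigma+\B_0$. Suppose that all steps in $[i_a,j_a]$ are
reversible in $\sigma+\B_{a-1}$. Then
$s_{i_a}+\B_{a-1}\leftrightarrow s_{j_a}+\B_{a-1}$. By the ordering of the
sites, $E_a$ is a supply for $\xi_a$ relative to $\B_a$. Hence
Lemma~\ref{lem:supply} gives $s_{i_a}+\B_a\leftrightarrow s_{j_a}+\B_a$, and
all steps in $[i_a,j_a]$ are reversible in $\sigma+\B_a$. By induction on $a$,
all steps in $J_{e+1}$ are reversible in $\sigma+\B_r=\sigma+\B$. This
contradicts the choice of the blocks.
\end{pf}

We cannot pay this price for each of the $n$ objects in turn. However, a single
step depends on the tails at only boundedly many objects of a given level,
because the other objects can be imitated by tails higher up. Let $O_{<\ell}$
denote the set of objects of $O$ with level less than $\ell$.

\begin{lemma}\label{lem:levels}
For every $\ell\in\{0,\dots,h\}$ and every $N\ge1$ there is a polynomial $p$
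such that every run on $n$ objects satisfies
$\irr(I,\T^N_I[O_{<\ell}])\le p(n)$.
\end{lemma}

\begin{pf}
We use downward induction on $\ell$. Objects of level $h$ have no children, so
the case $\ell=h$ is Lemma~\ref{lem:base}. Assume the statement for $\ell+1$
and all thresholds. Fix $N$, and write $\T=\T^N_I$. For a set $Z$ of objects of
level $\ell$, put
\[
\B_Z=\T[O_{<\ell+1}\setminus Z].
\]

Consider the step from $s_i$ to $s_{i+1}$. Let $U$ be the least subset of $O$
that contains the parameters of this step, is closed in $s_i$, and has the
following property: if $x\in U$ has level less than $\ell$, then $U$ contains
each child $y$ of $x$ in $s_i$ with $\kind^N_{I,i}(y)\notin L^N_I(x)$. There
are fewer than $N\cdot K(N)$ such children of each $x$, so $|U|\le b$ for a
constant $b$ depending on $N$. Let $Z_i$ be the set of objects of level $\ell$
in $U$.

We embed $s_i+\B_{Z_i}$ into $s_i+\T[O_{<\ell}]$, fixing $U$. Every other
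object lies in the subtree of a child $y\notin U$ of some $x\in U$.
\begin{itemize}
\item If $x$ has level at least $\ell$, then $\B_{Z_i}$ has no site at $x$ or
at any object below it. Map the subtree of $y$ identically.
\item If $x$ has level less than $\ell$, then the subtree of $y$ embeds into a
member of $L^N_I(x)$. This is clear if $y$ belongs to a tail. If $y\in O$, its
subtree embeds into $\kind^N_{I,i}(y)$, which is in $L^N_I(x)$ because
$y\notin U$. Map these countably many subtrees into distinct copies in the
tails at $x$.
\end{itemize}
By Lemma~\ref{lem:frame}(b), if the step is irreversible in
$\sigma+\T[O_{<\ell}]$, then it is irreversible in $\sigma+\B_{Z_i}$. Therefore
\[
\irr(I,\T[O_{<\ell}])\le\sum_Z\irr(I,\B_Z),
\]
where $Z$ ranges over the sets of at most $b$ objects of level $\ell$. There
are at most $(n+1)^b$ such sets.

It remains to bound each term. Let $N'=\max(2k,N\cdot K(N))$, and let $q$ be
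the polynomial given by the induction hypothesis for $\ell+1$ and $N'$.
Applying that hypothesis to the part of the run indexed by $J$, we get
$\irr(J,\T^{N'}_J[O_{<\ell+1}])\le q(n)$ for every $J$. By
Lemma~\ref{lem:dominate}, the set $\B_Z\cup\T^{N'}_J[Z]$ dominates
$\T^{N'}_J[O_{<\ell+1}]$. Hence $\irr(J,\B_Z\cup\T^{N'}_J[Z])\le q(n)$ for
every $J$. Lemma~\ref{lem:remove} now bounds $\irr(I,\B_Z)$ by a polynomial in
$n$ that does not depend on $Z$ or on the run.
\end{pf}

We may now state the main theorem.

\begin{theorem}\label{thm:main}
For every nested domain there are polynomials $p$ and $p'$ such that the
following hold on every set of $n$ objects.
\begin{itemize}
\item Every run has at most $p(n)$ irreversible steps.
\item If $s\to t$, then some plan of length at most $p'(n)$ leads from $s$ to
$t$. In particular, every solvable instance has a plan of length at most
$p'(n)$.
\end{itemize}
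\end{theorem}

\begin{pf}
The first statement is Lemma~\ref{lem:levels} with $\ell=0$. For the second,
cut a plan from $s$ to $t$ at its irreversible steps. This leaves at most
$p(n)+1$ pieces, each of which joins two mutually reachable states. There are
$O(n)$ variables, so by Corollary~\ref{cor:diameter} each piece can be replaced
by a plan of length $O(n)$.
\end{pf}

\section{Examples}

\paragraph{Benchmarks.}
The following domains are nested in their usual formulations with multi-valued
variables. We list the pointers; all other information consists of
finite-valued attributes.
\begin{itemize}
\item \emph{Gripper}: a ball points to a room or a gripper, and the robot to a
room.
\item \emph{Logistics}: a package points to a location or a vehicle, a vehicle
to a location, and a location to a city.
\item \emph{Zenotravel}, with a fixed number of fuel levels: a person points to
a city or an aircraft, and an aircraft to a city.
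\item \emph{Childsnack}: a sandwich points to a tray, and trays and children
point to places. This domain has dead ends.
\end{itemize}
Theorem~\ref{thm:main} continues to apply when any finite collection of
attributes and schemas is added to these domains, for example to model bounded
capacities, consumable fuel or tolls. On the other hand,
\emph{Blocksworld-arm} and \emph{Towers of Hanoi} are not nested as formulated
in~\cite{otf}, since a block points to a block and a disc to a disc.

\paragraph{Colouring.}
One pointer is enough for NP-hardness.

\begin{domain} (Colouring domain)
Take a nested signature in which some type $\tau$ has a pointer, and let
$\tau'$ be a type in its range; then $\tau'\ne\tau$. Objects of type $\tau'$
have a colour in $\{0,1,2,3\}$, and objects of type $\tau$ have a flag that is
either fresh or used. There are two kinds of schemas.
\begin{itemize}
\item An object of colour $0$ receives a colour in $\{1,2,3\}$.
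\item A fresh object pointing to $u$ becomes used and is made to point to $v$,
provided that $u$ and $v$ have different non-zero colours.
\end{itemize}
\end{domain}

\begin{prop}\label{prop:np}
Plan existence in the Colouring domain is NP-hard.
\end{prop}

\begin{pf}
Given a graph, create an object of type $\tau'$ and colour $0$ for each vertex.
For each edge $\{u,v\}$, create a fresh object of type $\tau$ that points to
$u$ and whose goal is to point to $v$. Such an object can move only once, and a
non-zero colour never changes. So the instance is solvable exactly when the
graph is $3$-colourable.
\end{pf}

\paragraph{Tape.}
Every signature that is not nested can describe a row of cells.

\begin{domain} (Tape domain)
We first arrange objects $x_1,\dots,x_m$, the \emph{cells}, so that a
precondition can say that one cell follows another. No schema will change a
pointer, and pointers not mentioned are null.
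\begin{itemize}
\item If the type graph has a cycle, give the cells the types along the cycle,
in order and repeatedly, and let $x_a$ point to $x_{a+1}$.
\item Otherwise some type has two pointers $f$ and $g$. Give all cells this
type, and store the parity of $a$ in an attribute of $x_a$. For each $a<m$, add
an auxiliary object to which both $x_a$ and $x_{a+1}$ point, using $f$ if $a$
is odd and $g$ if $a$ is even. A schema names this object as a third parameter.
\end{itemize}

Fix a deterministic linear bounded automaton with a PSPACE-complete language.
We may assume that it moves its head at every step, that it begins by counting
to $2^{\Omega(m)}$ on a second track, and that it has a unique accepting
configuration for each tape length $m$, in which it halts. An attribute of each
cell holds its tape symbol and, if the head is there, the control state. A
transition of the automaton rewrites two consecutive cells. We include schemas
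for all these rewritings and for their inverses.
\end{domain}

\begin{prop}\label{prop:pspace}
Plan existence in the Tape domain is PSPACE-hard, and there are solvable
instances with arbitrarily large $n$ whose shortest plans have length
$2^{\Omega(n)}$.
\end{prop}

\begin{pf}
Let $\init$ encode the initial configuration on a given input, and let $\goal$
encode the accepting configuration. There are $O(m)$ objects. Plans are walks
in the configuration graph that ignore the directions of edges. We use the
usual argument for symmetric computation~\cite{lp82}. Each configuration has at
most one successor, and the accepting one has none. So on a simple path ending
at the accepting configuration, every edge is directed towards that end. Hence
a plan exists exactly when the automaton accepts, and a shortest plan is its
computation.
\end{pf}

\section{Classification and Width}\label{sec:width}

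We now combine the upper and lower bounds.

\begin{theorem}\label{thm:trichotomy}
Each signature falls under exactly one of the following cases.
\begin{enumerate}
\item It has no pointers. Then every domain over it has plans of polynomial
length, and its plan existence problem is in P.
\item It is nested and has a pointer. Then every domain over it has plans of
polynomial length, and its plan existence problem is in NP. For some domain
over it, this problem is NP-complete.
\item It is not nested. Then for every domain over it, plan existence is in
PSPACE. Some domain over it requires plans of exponential length and has a
PSPACE-complete plan existence problem, even though every action has an
inverse.
\end{enumerate}
\end{theorem}

\begin{pf}
The polynomial bounds on plan length in the first two cases are given by
Theorem~\ref{thm:main}. In the first case, classify the objects by their
current label and by the conditions that the goal places on them. The number of
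classes is constant. The vector of class sizes determines whether the goal
holds and which vectors can come next, so a search through polynomially many
vectors decides the instance. In the second case, a plan of polynomial length
is a certificate, and Proposition~\ref{prop:np} gives hardness. In the third
case, states have polynomial size, which gives membership in PSPACE, and
Proposition~\ref{prop:pspace} gives the rest.
\end{pf}

We close by locating the source of hardness in the second case. Following
\cite{act-local,otf}, a state $s'$ is an \emph{improvement} of $s$ if it
satisfies every goal condition that $s$ satisfies and at least one more. An
instance has \emph{persistent Hamming width $w$} if it is unsolvable, or if
from each reachable state $s$ that is not a goal state, some plan reaches an
improvement while staying within Hamming distance $w$ of $s$. For fixed $w$,
plan generation for such instances takes polynomial time~\cite{act-local}, and
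is carried out in particular by the macro algorithm of~\cite{otf}. A
\emph{dead end} is a reachable state from which no goal state is reachable.

\begin{corollary}
For every nested domain there is a constant $w$ such that all of its instances
without dead ends have persistent Hamming width $w$.
\end{corollary}

\begin{pf}
Let $s$ be reachable and not a goal state. Choose a goal state $t$ with
$s\to t$, and a variable $v$ on which $s$ violates the goal. The goal
conditions that hold in $s$ concern variables outside $\diff(s,t)$. So
Lemma~\ref{lem:improve} yields an improvement of $s$ by a plan with at most $k$
parameters in all. Take $w$ to be $k$ times the largest number of variables
belonging to one object.
\end{pf}

In a nested domain, then, dead ends are the only obstacle to finding plans in
polynomial time. They can make planning NP-hard, but by Theorem~\ref{thm:main}
they cannot force plans of superpolynomial length.

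\end{document}
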